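# Boom and Bust in Multi-Population Resource Games with Arbitrarily Small Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** A common resource can survive heavy use if some users hold back when it becomes scarce. Vahmian and Paarporn showed that one responsible population, whose policy rewards mutual cooperation, keeps the equilibrium resource at or above a level $R_\infty>0$ against any number $M$ of greedy populations. We determine how much of this guarantee survives white noise of any positive intensity in the growth rate of the resource. The greedy players commit to constant extraction rates, and we study pure Nash equilibria as the horizon tends to infinity. Once $M$ reaches an explicit threshold, independent of the noise, only two outcomes are possible. Either the resource collapses, or it is nearly depleted for a fraction $1-R_\infty$ of the time and nearly full for the rest. The second outcome is attained, and the threshold cannot be lowered. With the reward for mutual cooperation fixed, a reward for unilateral cooperation that is exponential in $M$ is necessary and sufficient for a better equilibrium to exist. Without noise, a linear reward suffices.

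## I. Introduction

Feedback-evolving games describe populations whose incentives depend on a resource that their own behavior changes [1]. A tragedy of the commons takes two forms in these models. The resource may collapse, or it may swing indefinitely between depletion and abundance. A responsible policy is meant to exclude both.

Vahmian and Paarporn [2] asked whether such a policy withstands strategic outsiders. In their *resource extraction game*, $M$ high-level agents set the extraction rates of $M$ greedy populations. If the responsible policy rewards mutual cooperation, the equilibrium resource level tends to a positive limit $R_\infty$ as $M$ grows. At that equilibrium, however, the greedy agents use the entire restoration capacity of the responsible population, which then has no way to make up a loss.

In this paper, we perturb the growth rate of the resource by white noise of intensity $\sigma>0$. The agents know the noise, choose constant rates, and maximize their expected harvest over a long horizon. They are free to leave a safety margin, and any fixed margin would make small noise harmless. We show that sufficiently many agents leave none.

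Our main result (Theorem 4.1) classifies the long-horizon limits of all pure equilibria under policies that reward mutual cooperation. For $M$ at or above a sharp threshold, the best limit has mean resource level exactly $R_\infty$, but its distribution is supported on $\{0,1\}$. Thus $R_\infty$ is the fraction of time for which the resource is available at all. We then show that improving on this outcome through the reward for unilateral cooperation alone requires a reward of size $e^{\Theta(\sigma^2M)}$ as $M\to\infty$ (Theorem 5.1).

**Related works:** The closest works are [2] and its two-population predecessor [3], both deterministic. The latter notes that the resource level is discontinuous at full capacity. It also gives numerical evidence that rewarding mutual cooperation is generally more effective than rewarding unilateral cooperation. In single-population models, demographic noise produces fluctuations around a stable state [4], [5], and payoff noise can damp oscillations [6]. These models have no strategic extractors. That heavy harvesting amplifies environmental variability goes back to Beddington and May [7], and games with uncertain catastrophe thresholds are studied in [8], [9]. We use occupation measures in the manner of stochastic persistence theory [10], a Lyapunov function of Volterra type, and the monotonicity argument for symmetric Cournot equilibria [11], [12].

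Section II recalls the noiseless game, and Section III introduces noise. Section IV proves the classification. Section V examines what the policy can change.

## II. Preliminary: the noiseless game

Let $x$ be the fraction of low consumers in the responsible population, $z:=1-x$ the fraction of high consumers, and $n\in[0,1]$ the resource level. The greedy populations consist of high consumers, as they do in the long run in [2]. They extract at total rate $\bar\alpha=\sum_{i=1}^M\alpha_i$. The dynamics are
$$\dot x=xz\,g(x,n),\qquad \dot n=\epsilon n(1-n)(\theta x-\alpha z-\bar\alpha),\tag{1}$$
where $\epsilon,\theta,\alpha>0$ and
$$g=(1-n)g_0-ng_1,\qquad g_0=\delta_{SP0}z+\delta_{RT0}x,\qquad g_1=\delta_{PS1}z+\delta_{TR1}x.$$
The constants $\delta_{PS1},\delta_{TR1}$ are positive. The *policy* $(\delta_{SP0},\delta_{RT0})$ consists of the rewards for unilateral and mutual cooperation in the depleted state.

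**Assumption 1.** The policy is *responsible*: $\delta_{SP0}>0$, $\delta_{RT0}>-\delta_{TR1}$, and $-\frac{\theta}{\alpha}\delta_{SP0}\le\delta_{RT0}<\frac{\delta_{TR1}}{\delta_{PS1}}\delta_{SP0}$.

This assumption is in force throughout. It makes the affine function $h:=g_0+g_1$ positive on $[0,1]$, with extreme values $h_{\min},h_{\max}$. It also gives $Y:=\delta_{TR1}\delta_{SP0}-\delta_{RT0}\delta_{PS1}>0$. With $r:=g_0/h<1$, direct calculation yields
$$g(x,n)=h(x)\,(r(x)-n),\qquad r(x)-r(x')=\frac{Y(x'-x)}{h(x)h(x')}.\tag{2}$$

We measure unused restoration capacity by the *margin* $\eta$, and write
$$\eta:=\frac{\theta-\bar\alpha}{\alpha+\theta},\qquad \eta_0:=\frac{\theta}{\alpha+\theta},\qquad k:=\epsilon(\alpha+\theta).$$
Suppose $\delta_{RT0}>0$. For $\eta>0$, system (1) has a stable fixed point with $z=\eta$ and $n=r(1-\eta)$. In the game of [2], agent $i$ maximizes $\alpha_i\,r(1-\eta)$ subject to $\eta\ge0$.

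**Theorem 2.1** (restated from [2, Sections IV–V]). *Let $\delta_{RT0}>0$. The noiseless game has a unique symmetric equilibrium. Its margin is zero if and only if $M\ge M^*$, and its resource level is then $R_\infty$, where*
$$M^*:=\frac{\eta_0Y}{\delta_{RT0}\,h(1)},\qquad R_\infty:=r(1)=\frac{\delta_{RT0}}{\delta_{RT0}+\delta_{TR1}}.$$

## III. Model: Extraction game with environmental noise

We add white noise, in the Stratonovich sense, to the growth rate $\epsilon(\theta x-\alpha z-\bar\alpha)$. In the coordinates $y=\log\frac{x}{1-x}$ and $\ell=\log\frac{n}{1-n}$, the state $X_t=(y_t,\ell_t)$ obeys
$$dy=g(x,n)\,dt,\qquad d\ell=k(\eta-z)\,dt+\sigma\,dW.\tag{3}$$
Here $W$ is a standard Brownian motion and $\sigma>0$. The initial state is any fixed point of $\mathbb R^2$. We identify $[-\infty,\infty]^2$ with the square of states $(x,n)\in[0,1]^2$.

Let $\mu_{T,\bar\alpha}:=\frac1T\int_0^T\mathbb P(X_t\in\cdot)\,dt$ be the occupation measure. We write $\mu(f)$ for the integral of $f$, and $\mu(f;A)$ for its integral over a set $A$.

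In the game $\mathcal E_M(\sigma,T)$, each agent chooses a constant rate $\alpha_i\ge0$ and receives its expected average harvest,
$$U_i:=\alpha_iR_T(\bar\alpha),\qquad R_T(\bar\alpha):=\mu_{T,\bar\alpha}(n).$$

**Definition 1.** An *outcome* is a pair $(\eta,\mu)$ for which there are horizons $T_j\to\infty$ and totals $\bar\alpha_j\ge0$ such that the margins $\eta_j$ converge to $\eta\in[-\infty,\eta_0]$ and $\mu_{T_j,\bar\alpha_j}\to\mu$ weakly on $[0,1]^2$. It is an *equilibrium outcome* if each $\bar\alpha_j$ is the total of a pure Nash equilibrium of $\mathcal E_M(\sigma,T_j)$.

By compactness, every sequence with $T_j\to\infty$ has a subsequence that produces an outcome. The equilibria need not be symmetric.

**Definition 2.** An outcome is a *collapse* if $\mu(n)=0$. For $\delta_{RT0}>0$, it is *boom–bust* if $\mu$ has mass $1-R_\infty$ at $(x,n)=(1,0)$ and mass $R_\infty$ at $(1,1)$.

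We also define the critical margin $\eta_c:=0$ if $\delta_{RT0}>0$, and $\eta_c:=|\delta_{RT0}|/(\delta_{SP0}+|\delta_{RT0}|)$ otherwise. In the latter case, $g_0=(\delta_{SP0}-\delta_{RT0})(z-\eta_c)$.

## IV. Analysis and Main Results

We first describe the outcomes at a given margin, and then find the margin that the agents choose. The letters $c,C$ denote positive constants whose values may change. The generator of (3) is
$$\mathcal A_\eta f=g f_y+k(\eta-z)f_\ell+\tfrac{\sigma^2}{2}f_{\ell\ell}.$$
Call $f(y,\ell)$ a *test function* if $f_y,f_\ell,f_{\ell\ell}$ extend continuously to the closed square. Such a function is Lipschitz. For an outcome with finite margin, Itô's formula gives
$$\mu(\mathcal A_\eta f)=\lim_j\ \mathbb E f(X_{T_j})/T_j.\tag{4}$$

**Lemma 4.1.** *Every outcome has $z\ge\eta_c$ almost surely. For each $\xi>0$, we have $(1+\bar\alpha)R_T(\bar\alpha)\to0$ as $T\to\infty$, uniformly over margins $\eta\le\eta_c-\xi$. In particular, every outcome with $\eta<\eta_c$ is a collapse.*

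*Proof.* If $\eta_c>0$, then $\dot y\le g_0\le-c$ whenever $z\le\eta_c-\xi/2$. So in all cases $z_t\ge\eta_c-\xi/2$ after a deterministic time that is independent of $\bar\alpha$. This proves the first claim.

For $\eta\le\eta_c-\xi$, it also gives $\ell_t\le C-k(\eta_c-\eta)t/2+\sigma W_t$. Fix $s\in(0,1]$ with $s\sigma^2\le k\xi/2$. Since $n\le e^{s\ell}$, we get $\mathbb E n_t\le Ce^{-sk(\eta_c-\eta)t/4}$. Hence $R_T\le C/((\eta_c-\eta)T)$, while $1+\bar\alpha\le C(\eta_c-\eta)$. ∎

The next result controls the right side of (4). It allows the margins to tend to zero at any rate.

**Lemma 4.2.** *For an outcome with $\eta\ge\eta_c$, we have $\mathbb E[y_{T_j}^-+|\ell_{T_j}|]=o(T_j)$. If $\eta>0$, then also $\mathbb E y_{T_j}^+=o(T_j)$.*

*Proof.* Fix $\eta'\in(\eta,1)$ and put $n':=r(1-\eta')\in(0,1)$. Define $V$ by $V_y=k(\eta'-z)/h(x)$ and $V_\ell=n-n'$. These derivatives approach their limits at $\pm\infty$ exponentially fast. We can therefore choose the additive constant so that
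$$V\ge\frac{k(1-\eta')}{h(0)}y^-+\frac{k\eta'}{h(1)}y^++n'\ell^-+(1-n')\ell^+.\tag{5}$$
By (2),
$$\mathcal A_{\eta_j}V=-\frac{kY(z-\eta')^2}{h(x)h(1-\eta')}+k(\eta_j-\eta')(n-n')+\frac{\sigma^2}{2}n(1-n).\tag{6}$$
For large $j$, the middle term is at most $\beta_j:=k(\eta'-\eta_j)n'>0$, and both drifts in (3) are bounded in absolute value by $G:=\max|g|+2k$.

Fix $\tau\ge1$. Constants below are independent of $\tau$ and $j$. We claim that from any starting point with $|y_0|+|\ell_0|\ge2(G+1+\sigma^2)\tau$,
$$\mathbb E\int_0^\tau n_t(1-n_t)\,dt\le C\sqrt\tau.\tag{7}$$
Note that $n(1-n)\le e^{-|\ell|}$. If $|\ell_0|\ge(G+\sigma^2)\tau$, then $\mathbb Ee^{-|\ell_t|}\le e^{-\sigma^2\tau/2}$ for $t\le\tau$, which suffices. Otherwise $|y_t|\ge\tau$ on $[0,\tau]$, so $z_t$ stays within $e^{-\tau}$ of a constant. Then $\ell_t$ is within $k$ of a Gaussian variable of variance $\sigma^2t$. Thus $\mathbb Ee^{-|\ell_t|}\le C/\sqrt t$, and (7) follows.

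Let $V_m:=V(X_{m\tau})$ and $D:=\beta_j\tau+C\sqrt\tau$. Since $V$ is Lipschitz, the increment $V_{m+1}-V_m$ has conditional second moment at most $C\tau^2$. By (6) and (7), its conditional mean is at most $D$ whenever $V_m\ge C\tau$. Consequently,
$$\|V_{m+1}\|_2^2\le(\|V_m\|_2+D)^2+C\tau^2.$$
Induction gives $\|V_m\|_2\le mD+(V_0^2+C\tau^2m)^{1/2}$. A final incomplete window adds at most $C\tau$. Letting $j\to\infty$ and then $\tau\to\infty$, we obtain
$$\limsup_j\ \mathbb EV(X_{T_j})/T_j\le k(\eta'-\eta)n'.$$
Each term on the right of (5) obeys this bound. Divide by its coefficient and let $\eta'\downarrow\eta$. ∎

**Lemma 4.3.** *Let $(\eta,\mu)$ be an outcome with $\eta\ge\eta_c$, and put $\lambda:=2k\eta/\sigma^2$.*

*1) We have $\mu(z)=\eta$ and $\mu(n)\le\mu(r)$. If $\eta>0$, then $\mu(n)=\mu(r)$ and $\mu(g)=0$.*

*2) The law of $\ell$ under $\mu$, restricted to $\mathbb R$, has a density bounded by $\lambda$.*

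*3) If $\eta>0$, then $\mu((z-\eta)^2)\le\sigma^2h_{\max}^2/(8kY)$.*

*Proof.* By Lemma 4.2, the right side of (4) vanishes if $\eta>0$, or if $f$ depends only on $\ell$.

For item 1, take $f=\ell$, then $f=\int_0^y dy/h\ge-y^-/h_{\min}$, and then $f=y$.

For item 2, let $\psi\ge0$ be continuous with compact support, and take $f'(\ell)=\int_{-\infty}^\ell\psi$. Then
$$\tfrac{\sigma^2}{2}\mu(\psi)=k\,\mu\big((z-\eta)f'\big)\le k\eta\int\psi.$$

For item 3, take $f=V$ with $\eta'=\eta$, and use (6) and $n(1-n)\le1/4$. ∎

At a fixed margin $\eta>\eta_c$, small noise is harmless. As $\sigma\to0$, item 3 gives $z\to\eta$ in $L^2(\mu)$, and item 1 gives $\mu(n)\to n^*:=r(1-\eta)$. The test function $xn$ then gives $\mu(n(n^*-n))\to0$, so $\mu$ concentrates at the noiseless fixed point. At zero margin, item 2 instead forces $n\in\{0,1\}$ for every $\sigma>0$.

For the rest of this section, let $\delta_{RT0}>0$. Both $g_0$ and $g_1$ are then positive, and we set
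$$\ell_-:=-\log\Big(1+\frac{2\max g_1}{\min g_0}\Big),\quad \ell_+:=\log\Big(1+\frac{2\max g_0}{\min g_1}\Big),\quad \gamma:=\frac{\min\{\min g_0,\min g_1\}}{4}.$$
Since $g=(1-n)(g_0-e^\ell g_1)=n(e^{-\ell}g_0-g_1)$, we have $g\ge\gamma$ for $\ell\le\ell_-$ and $g\le-\gamma$ for $\ell\ge\ell_+$. Let $I_L:=[\ell_--L,\ell_++L]$.

**Lemma 4.4.** *Let $\varphi(y)\ge0$ be continuous, integrable, and vanishing at $\pm\infty$. For every outcome with $\eta>0$ and every $L>0$,*
$$\mu(\varphi;\ \ell\notin I_L)\le\frac{C_0k\eta}{\gamma L}\int\varphi\,dy,$$
*where $C_0$ is an absolute constant.*

*Proof.* Choose a smooth nonincreasing $\chi(\ell)$ that equals $1$ to the left of $I_L$, $0$ on $[\ell_-,\ell_+]$, and $-1$ to the right of $I_L$. By scaling, we may arrange $2\sup|\chi'|+\int|\chi''|\le C_0/L$.

Apply (4) to $f=\chi(\ell)\int_{-\infty}^y\varphi$. We have $\chi g\ge\gamma|\chi|$. Lemma 4.3 gives $\mu(|\eta-z|)\le2\eta$ and $\frac{\sigma^2}2\mu(|\chi''|)\le k\eta\int|\chi''|$. Hence $\gamma\,\mu(\varphi|\chi|)\le k\eta(C_0/L)\int\varphi$. ∎

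We can now compute what an agent gains by leaving a small margin. Without noise, the gain per unit of margin is the tangent slope $|r'(1)|$. With noise, almost all high consumption occurs in rare bursts with $x$ near $0$, and the gain becomes the chord slope $r(0)-r(1)$.

**Lemma 4.5.** *Fix $\sigma>0$. Uniformly over outcomes, as $\eta\downarrow0$,*
$$\mu(n)=R_\infty+\frac{Y}{h(0)h(1)}\,\eta+o(\eta).$$

*Proof.* By (2) and Lemma 4.3, $\mu(n)-R_\infty=\frac{Y}{h(1)}\mu(z/h)$. Since $|1/h(x)-1/h(0)|\le Cx$, it suffices to prove $\mu(xz)=o(\eta)$.

Given $L_0$, choose $B$ with $I_{L_0}\subset[-B,B]$, and let $K:=[-B,B]^2$ in the $(y,\ell)$ plane. Lemmas 4.3 and 4.4, together with $xz\le e^{-|y|}$, give
$$\mu(xz)\le C\eta/L_0+e^{-B}\lambda|I_{L_0}|+\mu(K).$$
Taking $L_0$ and then $B$ large, we see that it suffices to prove $\mu(K)=o(\eta)$ for each fixed large $B$.

The measure $\mu$ is invariant for the diffusion with margin $\eta$ on the closed square. Indeed, for continuous $f$, the semigroup $P_t^\eta f$ is jointly continuous in the state and $\eta$, and $|\mu_{T_j,\bar\alpha_j}(P_t^{\eta_j}f-f)|\le2t\|f\|_\infty/T_j$.

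Put $s_1:=\gamma/(4G)$ and $s_2:=s_1+4G/\gamma+1$, with $G$ as in Lemma 4.2. Let $L$ be a large integer, and suppose $k\eta s_2L^2\le1$. Constants below are independent of $L$ and $\eta$. Define
$$S_L:=[\gamma L^2/2,\ 3GL^2]\times[-2L,0].$$

**Step 1: $\mu(S_L)\ge cL\,\mu(K)$.** Start in $K$ and consider the event
$$\sigma W_1\in[-2B-4,-2B-3],\qquad -L<\sigma(W_t-W_1)<1\ \text{ for }1\le t\le2L^2.$$
Its probability is at least $c/L$. To see this, note that the increment hits $-L/2$ before $1$ with probability $1/(1+L/2)$. It then stays in $(-L,0)$ for time $2L^2$ with a probability independent of $L$.

On this event, for $1\le t\le 2L^2$, we have $\ell_t\le-B-1$ and hence $\dot y\ge\gamma$. It follows that $\int_0^{2L^2}z\,dt\le C$, and so $\ell_t\ge-2L$. Thus the path avoids $K$ on $[1,2L^2]$ and lies in $S_L$ on $[L^2,2L^2]$.

Now run the stationary process, and decompose the event $\{X_0\in S_L\}$ by the last negative integer time at which it was in $K$. Each time $-m$ with $L^2\le m\le2L^2$ contributes at least $c\mu(K)/L$. This proves Step 1.

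**Step 2: $\mu(z;\ 2L\le\ell\le5L)\ge c\,\mu(S_L)/L$.** Start in $S_L$ and consider the event that $\ell_0+\sigma W_t\in[3L,4L]$ throughout $[s_1L^2,s_2L^2]$. By Brownian scaling, its probability is at least $c$.

Up to time $s_1L^2$ we have $y\ge\gamma L^2/4$, so $k\int_0^{s_1L^2}z\,dt\le1$. On the event, therefore, $\ell_{s_1L^2}\ge3L-1$, and $\ell\le4L+1$ on $[s_1L^2,s_2L^2]$.

The path must hit $\ell=2L$ in this interval. Otherwise $\dot y\le-\gamma$ throughout it. Since $y_{s_1L^2}\le4GL^2$, we would have $z\ge1/2$ during the last $L^2$ units of time. This would give $\ell_{s_2L^2}\le4L+1-kL^2/2<2L$, a contradiction.

At the first hitting time $t^*\ge s_1L^2$, equation (3) gives $k\int_{s_1L^2}^{t^*}z\,dt\ge L-1$. So from every point of $S_L$,
$$\mathbb E\int_0^{s_2L^2}z_t\,\mathbf 1\{2L\le\ell_t\le5L\}\,dt\ge cL.$$
Integrating against the invariant measure $\mu$ proves Step 2.

The two steps give $\mu(z;\ 2L\le\ell\le5L)\ge c\mu(K)$. For any $N$ and all small $\eta$, this applies to $N$ consecutive large powers $L$ of $3$, whose intervals $[2L,5L]$ are disjoint. Hence $\eta=\mu(z)\ge cN\mu(K)$. As $N$ is arbitrary, $\mu(K)=o(\eta)$. ∎

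We turn to the agents' decisions. The following existence proof adapts [11], [12] and needs no concavity.

**Lemma 4.6.** *For every $M$ and $\sigma>0$, the games $\mathcal E_M(\sigma,T)$ with $T$ large have symmetric equilibria whose totals are at most $\theta+o(1)$.*

*Proof.* The function $R_T$ is positive and continuous. Since $r\ge R_\infty$, Lemma 4.3 gives $\liminf_TR_T(Q)\ge R_\infty$ for each fixed $Q<\theta$.

Let $v_1:=\theta-\theta/(2M)$. An agent whose rivals extract $v\in[0,v_1]$ chooses the total $Q\ge v$ to maximize $(Q-v)R_T(Q)$. For large $T$, the choice $Q=\theta-\theta/(4M)$ earns at least $\theta R_\infty/(8M)$. By Lemma 4.1, maximizers therefore exist and are at most $\theta+o(1)$, uniformly in $v$.

Let $Q,Q'$ be maximizers for $v<v'$, and suppose $Q>Q'$. Multiplying the two optimality inequalities gives $(Q-v)(Q'-v')\ge(Q'-v)(Q-v')$. This says $(Q-Q')(v-v')\ge0$, which is false. So any selection $Q(v)$ of maximizers is nondecreasing.

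For large $T$, the map $v\mapsto\frac{M-1}{M}Q(v)$ is thus a nondecreasing self-map of $[0,v_1]$. By Tarski's theorem it has a fixed point $v$, and $\alpha_i=Q(v)/M$ is an equilibrium. ∎

Consider an equilibrium outcome $(\eta,\mu)$ with finite margin. Along a subsequence, the normalized rates $\alpha_i/(\alpha+\theta)$ converge to limits $a_i$ with sum $\eta_0-\eta$. For large $j$, agent $i$ can move the margin to any given $\eta'<\eta+a_i$. Passing to the limit in the equilibrium condition, we find an outcome $(\eta',\mu')$ with
$$(a_i+\eta-\eta')\,\mu'(n)\le a_i\,\mu(n).\tag{8}$$
We now state the main result.

**Theorem 4.1.** *Let the policy be responsible with $\delta_{RT0}>0$, and define*
$$M_0:=\frac{\eta_0Y}{\delta_{RT0}\,h_{\min}}=\frac{\theta}{\alpha+\theta}\cdot\frac{\delta_{TR1}\delta_{SP0}-\delta_{RT0}\delta_{PS1}}{\delta_{RT0}\,\min\{\delta_{SP0}+\delta_{PS1},\ \delta_{RT0}+\delta_{TR1}\}}.$$

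*1) If $M\ge M_0$, then for every $\sigma>0$, each equilibrium outcome is a collapse or boom–bust. The boom–bust outcome is attained by symmetric equilibria.*

*2) Along any sequence producing the boom–bust outcome, and for each $\zeta\in(0,1)$,*
$$\frac1{T_j}\int_0^{T_j}\mathbf 1\{n_t\le\zeta\}\,dt\ \longrightarrow\ \frac{\delta_{TR1}}{\delta_{RT0}+\delta_{TR1}}\quad\text{in probability.}$$

*3) If $M<M_0$, then for all sufficiently small $\sigma>0$, no equilibrium outcome is boom–bust, and some equilibrium outcome has $\eta>0$ and $\mu(n)>R_\infty$. If $h(0)\le h(1)$, this holds for every $\sigma>0$.*

*Proof.* Let $(\eta,\mu)$ be an equilibrium outcome.

**Case 1: $\eta<0$.** The outcome is a collapse by Lemma 4.1.

**Case 2: $\eta=0$.** By Lemma 4.3, $x=1$ and $n\in\{0,1\}$ almost surely, and $\mu(n)\le R_\infty$. Some agent has $a_i\ge\eta_0/M$. For $0<\eta'<\eta_0/M$, inequality (8) then gives
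$$(1-M\eta'/\eta_0)\,\mu'(n)\le\mu(n)\le R_\infty.\tag{9}$$
Since $\mu'(n)\ge R_\infty$, letting $\eta'\downarrow0$ shows $\mu(n)=R_\infty$. The outcome is boom–bust.

**Case 3: $\eta>0$.** Some agent has $a_i<\eta_0/M$. Letting $\eta'\downarrow0$ in (8) gives $\eta R_\infty\le a_i(\mu(n)-R_\infty)$. Therefore
$$\mu(n)-R_\infty>R_\infty M\eta/\eta_0.\tag{10}$$
On the other hand, (2) and Lemma 4.3 give
$$\mu(n)-R_\infty=\frac{Y}{h(1)}\,\mu(z/h)\le\frac{Y\eta}{h(1)h_{\min}}=R_\infty M_0\eta/\eta_0.\tag{11}$$
So this case requires $M<M_0$. Together with Lemma 4.6, this proves item 1.

For item 2, let $f=\int_0^ydy/h$. Along each path,
$$\int_0^T(n_t-R_\infty)\,dt=\int_0^T(r(x_t)-R_\infty)\,dt-f(y_T)+f(y_0).$$
The integral on the right is nonnegative, with expectation $o(T_j)$. By (4), $\mathbb Ef(y_{T_j})=o(T_j)$. Lemma 4.2 bounds the negative part of $f(y_{T_j})$, so $\mathbb E|f(y_{T_j})|=o(T_j)$. Hence the time average of $n$ converges to $R_\infty$ in $L^1$. The time average of $n(1-n)$ converges to $0$ in $L^1$. The claim now follows from
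$$|\mathbf 1\{n>\zeta\}-n|\le n(1-n)/\min\{\zeta,1-\zeta\}.$$

For item 3, it suffices to contradict (9). Lemma 4.6 then supplies an equilibrium outcome with $\eta>0$, to which (10) applies.

If $h(0)\le h(1)$, Lemma 4.5 gives $\mu'(n)=R_\infty(1+M_0\eta'/\eta_0)+o(\eta')$. Since $M<M_0$, this violates (9) for small $\eta'$.

If $h(1)<h(0)$, the same expansion holds for $r(1-\eta')$ by (2). Fix a small $\eta'$ with $(1-M\eta'/\eta_0)\,r(1-\eta')>R_\infty$. Lemma 4.3 gives $|\mu'(n)-r(1-\eta')|\le C\sigma$ with $C$ independent of $\sigma$. So (9) fails for small $\sigma$. ∎

When $h(1)\le h(0)$, we have $M_0=M^*$. For these policies, item 1 covers every instance in which Theorem 2.1 predicts the level $R_\infty$. All deviations used above keep $\bar\alpha<\theta$, and Lemma 4.6 also works with $Q\le\theta$. The theorem therefore holds under the constraint $\bar\alpha\le\theta$ imposed in [2], where boom–bust is the only equilibrium outcome for $M\ge M_0$.

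The finite horizon alone does not produce this outcome. With $\sigma=0$, the resource is nonincreasing when $\eta\le0$. When $\eta>0$, the function $V$ with $\eta'=\eta$ is nonincreasing, which bounds $\ell$ uniformly in $\eta$ and $t$. In neither case can mass accumulate at $n=1$.

As an example, take the parameters $\theta=1$, $\alpha=0.4$, $\delta_{TR1}=2.1$, $\delta_{PS1}=2$ of [2, Fig. 3], and set $\delta_{SP0}=2$. For $\delta_{RT0}=0.8$, we get $M_0\approx0.80$, so a single greedy population leaves the resource near depletion at least 72% of the time. For $\delta_{RT0}=0.2$, we get $M_0\approx5.90$, so six greedy populations do so at least 91% of the time.

## V. Impact of incentives and risk aversion

The bound of Theorem 4.1 can be weakened by raising $\delta_{RT0}$. One may instead try to escape it by raising $\delta_{SP0}$, which makes a margin more valuable to the agents. Without noise, $M^*$ grows linearly in $\delta_{SP0}$. A reward of order $M$ then secures a positive margin and a resource level above $R_\infty$. With noise, the required reward is exponential.

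**Theorem 5.1.** *Fix $\sigma>0$, $\delta_{RT0}>0$, and all other parameters except $\delta_{SP0}$ and $M$. For a constant $\kappa>0$, let*
$$D_M:=\exp\Big(\frac{\kappa\sigma^2M}{2\epsilon\theta}\Big).$$
*The following hold for all sufficiently large $M$.*

*1) If $\kappa<\delta_{RT0}/\delta_{TR1}$, then under every responsible policy with $\delta_{SP0}\le D_M$, each equilibrium outcome is a collapse or boom–bust.*

*2) If $\kappa>1$, then every policy with $\delta_{SP0}\ge D_M$ is responsible and has an equilibrium outcome other than collapse. Each such outcome satisfies*
$$\mu(n)\ge1-\frac{1+\log\kappa}{\kappa}.$$

*Proof.* Write $\Lambda:=\log\delta_{SP0}$, and note that $k\eta_0=\epsilon\theta$.

**Item 1.** By Cases 1 and 2 above, we need only exclude $\eta>0$. Suppose such equilibrium outcomes exist along a sequence $M\to\infty$. Then $M<M_0$, which forces $\Lambda\to\infty$. In this limit, $\gamma$ and $\ell_-$ are eventually constant, and $\ell_+=\Lambda+O(1)$.

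Let $q:=r-R_\infty$. By (2), $0\le q\le\min\{1-R_\infty,\ Ce^\Lambda z\}$. Hence
$$\int xq\,dy=\int_0^1 q\,\frac{dz}{z}\le\Lambda+O(1).$$
Take $L=\sqrt\Lambda$. Lemmas 4.3 and 4.4 give
$$\begin{aligned}\mu(n)-R_\infty&\le\mu(q;\ \ell\in I_L)+\mu(zq)+\mu(xq;\ \ell\notin I_L)\\&\le(1-R_\infty)\lambda|I_L|+\eta+C\eta\sqrt\Lambda\\&=(1+o(1))(1-R_\infty)\,\frac{2k\eta\Lambda}{\sigma^2}.\end{aligned}$$
Comparing with (10), we obtain
$$\frac{\delta_{RT0}}{\delta_{TR1}}=\frac{R_\infty}{1-R_\infty}\le(1+o(1))\frac{2\epsilon\theta\Lambda}{\sigma^2M}\le(1+o(1))\,\kappa,$$
a contradiction.

**Item 2.** The policy is responsible once $\delta_{SP0}$ is large, and Lemma 4.6 supplies an equilibrium outcome with $\eta\ge0$. Put
$$\eta_1:=\frac{\sigma^2\log\kappa}{2k\Lambda}\le\frac{\log\kappa}{\kappa}\cdot\frac{\eta_0}{M}.$$
We claim that, uniformly over all outcomes with $\eta\ge\eta_1$,
$$\mu(n)\ge1-1/\kappa-o(1)\qquad(\Lambda\to\infty).\tag{12}$$
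Let $s:=\sqrt\Lambda$ and $\rho:=e^{-\lambda(\Lambda-2s)}\le1/\kappa+o(1)$. Define
$$w(\ell):=\big(\min\{1,e^{-\lambda(\ell-s)}\}-\rho\big)^+.$$
Then $w+w'/\lambda\ge\mathbf 1\{\ell\le s\}-\rho$ almost everywhere. Convolve $w$ with a smooth probability density supported on $[0,1]$. The inequality now holds everywhere, $0\le w\le1$, and $w$ vanishes for $\ell\ge\Lambda-s+1$.

Applying (4) with $f'=w$ gives $\mu(w+w'/\lambda)=\mu(zw)/\eta$. The identity $\mu(g)=0$ implies $\mu(z(1-n))\le e^{-\Lambda}\max g_1$. Therefore
$$\mu(\ell\le s)\le\rho+\frac{(1+e^{\Lambda-s+1})\,e^{-\Lambda}\max g_1}{\eta_1}=\rho+o(1).$$
Since $1-n\le e^{-s}$ for $\ell>s$, this proves (12).

Now take an equilibrium outcome with $0\le\eta<\eta_1$. Some agent has $a_i\ge(\eta_0-\eta)/M$, and so
$$\frac{\eta_1-\eta}{a_i}\le\frac{M\eta_1}{\eta_0}\le\frac{\log\kappa}{\kappa}<1.$$
Using (8) with $\eta'=\eta_1$, and (12) for $\mu'$, we get
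$$\mu(n)\ge\Big(1-\frac{\log\kappa}{\kappa}\Big)\Big(1-\frac1\kappa-o(1)\Big).$$
By (12), this bound also holds when $\eta\ge\eta_1$. Its limit exceeds $1-(1+\log\kappa)/\kappa$ by $\kappa^{-2}\log\kappa>0$, which absorbs the error term. ∎

For large $\kappa$, the bound in item 2 exceeds $R_\infty$. The two exponents thus match up to a factor that depends only on $\delta_{RT0}/\delta_{TR1}$.

For the remaining responsible policies, the noiseless resource level vanishes as $M\to\infty$ [2]. Noise does not rescue them.

**Proposition 5.1.** *Let the policy be responsible with $\delta_{RT0}\le0$, and put $\beta:=\delta_{SP0}-\delta_{RT0}$. For every $\sigma>0$, each equilibrium outcome satisfies*
$$\mu(n)\le\frac{4\eta_0\beta\,h_{\max}}{M\,h_{\min}^2}.$$

*Proof.* Put $d:=\eta-\eta_c$. By Lemma 4.1, we may assume $d\ge0$, and $r=\beta(z-\eta_c)/h\ge0$ almost surely. Lemma 4.3 then gives $\beta d/h_{\max}\le\mu(n)\le\beta d/h_{\min}$, whether or not the outcome comes from equilibria.

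If $d>0$, apply (8) to an agent with $a_i\le\eta_0/M$, taking $\eta'=\eta_c+d/2$. This gives
$$\frac{\beta d^2}{4h_{\max}}\le\frac{\eta_0\beta d}{Mh_{\min}}.$$
Substituting the resulting bound on $d$ proves the claim. ∎

Finally, one might expect risk-averse agents to pay for a margin. With power utilities, enough competition still removes it.

**Proposition 5.2.** *Let the policy be responsible with $\delta_{RT0}>0$. Fix $p\in(0,1)$, and replace the utilities by $\frac1T\int_0^T\mathbb E[(\alpha_in_t)^p]\,dt$. There is a constant $C$, independent of $\sigma$, such that for $M\ge C(1+\sigma^{-2})$ each equilibrium outcome is a collapse or boom–bust.*

*Proof.* Inequality (8) becomes $(a_i+\eta-\eta')^p\mu'(n^p)\le a_i^p\mu(n^p)$. Cases 1 and 2 of Theorem 4.1 carry over, because $n^p\ge n$ with equality on $\{0,1\}$.

Suppose $\eta>0$. The function $n^p-n$ is integrable in $\ell$ and vanishes at $\ell=\pm\infty$. The deviation of Case 3, Lemma 4.3, and (11) therefore give
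$$R_\infty(1+M\eta/\eta_0)^p\le\mu(n^p)\le R_\infty+C(1+\sigma^{-2})\eta.$$
Since $\mu(n^p)\le1$, we have $M\eta/\eta_0\le R_\infty^{-1/p}$. On this range the left side is at least $R_\infty+cM\eta$. This bounds $M$ by a constant multiple of $1+\sigma^{-2}$. ∎

## VI. Conclusion

We studied the long-horizon pure equilibria of the resource extraction game under white noise in the growth rate. For policies that reward mutual cooperation, the level $R_\infty$ found in [2] survives as a mean, but it cannot be strengthened to a steady supply. Once $M\ge M_0$, the resource is near depletion for at least a fraction $1-R_\infty$ of the time, however small the noise. Both this fraction and the threshold are sharp. With the other parameters fixed, escaping the bound takes a reward for unilateral cooperation that is exponential in $M$.

Several questions remain. The horizon tends to infinity at fixed noise, and we have not quantified how long it must be when the noise is small. The exact constant in the exponent of Theorem 5.1 is open. We have also not treated mixed equilibria, or agents who adjust their rates to the observed resource level.
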